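# The Critical Obstacle Acceleration for Boundary Following by a Forward-Moving Differential Drive Robot, and the Optimal Error Just Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kinematic differential drive robot travels forward with a moving and deforming obstacle on its left, and should keep the distance $d_0$ from it. Wang, Matveev, and Savkin gave nearly necessary conditions under which this can be done at a constant speed. We determine how much is gained when the speed is free. Let the top speed and the half-axle equal 1, and let $w,A,\Omega,K$ bound the normal speed, normal acceleration, rotation rate, and curvature of the $d_0$-equidistant curve. Put $A_c=(1-2\Omega)^2/(4+4K)$ and assume that $\Omega<1/2$, $w\le 0.9(1-\Omega)/(1+K)$, $Kd_0<1$, and $0<\Omega^2<KA_c$.

If $A<A_c$, a controller that uses only exact readings of the distance and its rate drives the error to zero from a suitable start. If $A>A_c$, no control does so near a certain rotating convex body, even if its motion is known in advance. As $A\downarrow A_c$, the optimal worst-case error has the exact order $\exp\big(-\pi/\sqrt{(1+K)(A-A_c)}\big)$, which is attained with the same readings. Under a fixed bound on the rate of change of the speed, the error is at least of order $(A-A_c)^3$.

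## 1 Introduction

Many reactive navigation algorithms pass an obstacle by following its boundary at a fixed distance. If the obstacle moves or deforms, the robot may be unable to keep up with it. It is therefore important to know which obstacle motions can be followed at all, and which can be followed with poor sensors.

Range-only boundary following was justified for steady obstacles in [2] and for moving and deforming ones in [3]. Related results cover isolines of unsteady fields [4] and circumnavigation of moving targets [5]. These works treat vehicles of constant speed. Variable speed is exploited in pursuit games, where a differential drive robot keeps a constant or bounded distance from a point evader [6, 7]. There the robot knows where the evader is and need not travel around it.

Wang, Matveev, and Savkin [1] considered a differential drive robot, which can trade speed for turning rate. They gave necessary conditions for keeping the distance, and showed that a sliding mode law converges under slightly stronger conditions, given room for an initial turn. In their law the speed depends only on the distance. Accordingly, their necessary conditions presuppose a constant speed and do not restrict other controllers.

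In this paper, we prove a lower bound for all forward motions that keep the obstacle on a given side, and match it with a range-only controller. Under Assumptions 1 and 2 below, which are the parameter restrictions listed in the abstract, the critical normal acceleration is

$$A_c=\frac{(V-2L\Omega)^2}{4L(1+LK)}.$$

Here $V$ is the top speed, $2L$ is the axle length, and $\Omega,K$ bound the rotation rate and curvature of the curve to be traced. The threshold does not depend on the normal speed of the obstacle within the range considered. It can exceed the constant-speed limit more than elevenfold.

Just above the threshold, the best possible error is positive but smaller than every power of $A-A_c$. We find it up to constant factors. It turns out that advance knowledge of the obstacle motion improves on range-only sensing by at most a constant factor. The upper bounds concern the kinematic model with exact measurements and the starts specified in Section 4.

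The steering rule is that of [1]. The additions are a speed and a gain scheduled by the heading relative to the boundary, and a way to measure this heading. The kinematic relations in Lemma 1 are known in essence [3, 8]. The exponential law comes from slow passage near two equilibria that have just merged and disappeared, a mechanism familiar in physics [9, 10]. We are not aware of its earlier use in boundary following.

## 2 System Model and Problem Statement

We use the model of [1] in units where $V=L=1$. The position $r$ and orientation $\theta$ of the robot obey

$$\dot r=v(\cos\theta,\sin\theta)^\top,\qquad \dot\theta=u,\qquad v\ge0,\quad v+|u|\le1, \tag{1}$$

where the controls $v,u$ are measurable.

The plane hosts a compact obstacle $D(t)$. Let $\phi(r,t)$ be the distance from $r$ to $D(t)$. We write $d(t)=\phi[r(t),t]$ and $y=d-d_0$, where $d_0$ is the desired distance. For a given $\Delta\in(0,d_0)$, the set $|\phi-d_0|\le\Delta$ is called the *zone*. We assume that $\phi$ is continuous, and smooth near the zone.

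In the zone, put $N=-\nabla\phi$ and let $(T,N)$ be a positively oriented orthonormal frame. Thus the obstacle is to the left of $T$. Let $\alpha$ be the angle from $T$ to the heading of the robot, and let $p=\phi_t$ be the inward normal speed of the nearest boundary point. Then

$$\dot y=p-v\sin\alpha. \tag{2}$$

A motion is *bypassing* if, from some time on, it stays in the zone and $|\alpha|\le\pi/2$. The law of [1] produces such motions under the assumptions made there [1, Lemma 5]. The *error* of a motion is $\limsup_{t\to\infty}|y(t)|$. The problem is to find the least error that can be guaranteed by bypassing motions.

## 3 Navigation Algorithm

The controller measures only $d$ and $\dot d$. Its parameters are:

- even, Lipschitz, piecewise smooth functions $G:[-\alpha_1,\alpha_1]\to(0,1)$ and $\Psi:[-\alpha_1,\alpha_1]\to(0,1]$, where $\alpha_1<\pi/2$;
- positive numbers $\gamma,\delta,\tau$.

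We put $\bar\chi=\gamma\delta$ and $\chi(y)=\max\{-\bar\chi,\min\{\gamma y,\bar\chi\}\}$.

Let $t_0=0$ and $t_{j+1}=t_j+\tau_j$, where $\tau_j=\tau e^{-t_j}$. Then $t_j\to\infty$. On $[t_j,t_{j+1})$ the speed has a constant value $v_j\ne v_{j-1}$. Since $p$ and $\alpha$ are continuous, (2) shows that the robot can compute

$$\sigma_j:=-\frac{\dot d(t_j+0)-\dot d(t_j-0)}{v_j-v_{j-1}}=\sin\alpha(t_j).$$

Put $\hat\alpha_0=\hat\alpha_1=0$ and $\hat\alpha_{j+1}=\arcsin\sigma_j$ for $j\ge1$. The control law on $[t_j,t_{j+1})$ is

$$v_j=\begin{cases}G(\hat\alpha_j)&\text{if }G(\hat\alpha_j)\ne v_{j-1},\\ G(\hat\alpha_j)-\tau_j&\text{otherwise,}\end{cases}\qquad u=(1-v_j)\operatorname{sgn}\big\{\dot d+\Psi(\hat\alpha_j)\chi(y)\big\}, \tag{3}$$

with the first option used for $j=0$. Solutions are understood in the sense of Filippov on each interval, and our claims hold for all of them.

If the initial heading is unknown, (3) is preceded by a *launching turn*. During this turn, $v_j$ alternates between $0$ and $\tau$, and $u=1-v_j$. The law (3) is activated at $t_{j+1}$ for the first $j\ge2$ such that $\sigma_{j-1}<0\le\sigma_j$.

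The idea is easiest to see for a flat wall. The normal acceleration of the robot is then $vu\cos\alpha+\dot v\sin\alpha$. The first term is at most $v(1-v)\le1/4$. A speed that grows with $|\alpha|$ brings the second term into play, except at $\alpha=0$. The hard moments are therefore those at which the wall reverses its motion.

## 4 Main assumptions

We use three more characteristics of the equidistant curve through a point of the zone:

- $a=\phi_{tt}$, its normal acceleration;
- $\omega=\langle\nabla\phi_t;T\rangle$, its rotation rate;
- $k=\langle\phi''T;T\rangle$, its signed curvature, where $\phi''$ is the spatial Hessian.

The class $\mathcal D(A)$ consists of the obstacles for which

$$|p|\le w,\qquad |a|\le A,\qquad|\omega|\le\Omega,\qquad|k|\le K \tag{4}$$

on the curve $\phi=d_0$ at all times. The numbers $d_0,\Delta,w,\Omega,K$ are fixed throughout.

**Lemma 1.** *Along any motion in the zone,*

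$$\dot p=a+\omega v\cos\alpha,\qquad\dot\alpha=u-\omega-kv\cos\alpha. \tag{5}$$

*For an obstacle from $\mathcal D(A)$, we have $|p|\le w$ in the whole zone. At its points with $|y|\le1/(2K)$, the other bounds in (4) hold up to $O(|y|)$, with a constant depending only on $\Omega,K$.*

**Assumption 1.** $K>0$, $\;0\le\Omega<1/2$, and $0<w\le0.9\,(1-\Omega)/(1+K)$.

We put

$$\beta=\frac12-\Omega,\qquad v_c=\frac{\beta}{1+K},\qquad A_c=\frac{\beta^2}{1+K},\qquad \mu=\sqrt{(1+K)(A-A_c)}\quad\text{for }A>A_c.$$

The next assumption is used only for the lower bound. It allows one convex body to attain the last three bounds in (4) at the same point.

**Assumption 2.** $Kd_0<1$ and $0<\Omega^2<KA_c$.

We consider two kinds of initial conditions.

- A *nominal start* is one with $y=p=\alpha=0$. The launching turn is then omitted.
- A *remote start* is one with an arbitrary heading and $|y(0)|\le\Delta-18w$. It is allowed only if (4) holds in the whole zone. Such zone-wide bounds are also imposed in [1, Assumption 5].

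For comparison, suppose that $y\equiv0$ at a constant speed $v$. Then (2) and (5) give $uv_T=a+2\omega v_T+kv_T^2$, where $v_T=\sqrt{v^2-p^2}$. Together with $|u|\le1-v$, this is the maneuverability condition of [1, Lemma 1]. The class $\mathcal D(A)$ contains large pulsating discs, for which $\omega=0$, $k>0$, and $(p,a)$ comes arbitrarily close to $(w,A)$. So the conditions of [1] cover this class only if

$$A\le\max_{w\le v\le1}(1-v)\sqrt{v^2-w^2}. \tag{6}$$

For example, let $K=\Omega=0.01$, $w=0.88$, and $d_0<100$. Both assumptions hold. The right-hand side of (6) is less than $0.0215$, whereas $A_c>0.237$.

## 5 Tuning controller parameters and the main results

Define the smooth even function $X(\alpha)$ and the angle $\alpha_1\in(0,\pi/2)$ by

$$\cos\alpha=0.4+0.6\,[1-X(\alpha)]^3,\qquad X(\alpha_1)=0.99,$$

and put $x_0=X/2$. The speed schedule will have the form

$$G(\alpha)=\frac{\beta+x(\alpha)}{1+K},\qquad x=x_0+\xi,$$

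where $\xi$ is a small correction. As will be shown, the schedule can follow accelerations up to $A_c+Q[x]/(1+K)$ at the heading $\alpha$, where

$$Q[x]=x'\left(\tfrac12-x\right)\sin\alpha-x^2\cos\alpha-\tfrac14(1-\cos\alpha).$$

**Lemma 2.** *(i) $Q[x_0]\ge(1-\cos\alpha)/120$ on $[-\alpha_1,\alpha_1]$.*

*(ii) There is a constant $C_*$ such that the following holds for all small enough $m>0$ and all $\mu\in(0,m/2]$. There exist angles $0<\alpha_0<\alpha_m<\alpha_1$ with*

$$\alpha_0/\alpha_m\le C_*e^{-1/(10m)},\qquad\alpha_m\le C_*e^{1/m}e^{-\pi/(2\mu)}, \tag{7}$$

*and an even, Lipschitz, piecewise smooth function $\xi$ with $|\xi|\le\min\{0.001,\beta/10\}$, $\xi(\alpha_1)>0$, $0\le\xi'\sin\alpha\le C_*$, and*

$$Q[x_0+\xi]-\mu^2\ge\begin{cases}-1/4,&|\alpha|<\alpha_0,\\ m^2/2,&\alpha_0<|\alpha|<\alpha_m,\\ \mu^3,&\alpha_m<|\alpha|\le\alpha_1.\end{cases} \tag{8}$$

**Tuning for $A<A_c$.** We take $\xi\equiv0$, $\Psi\equiv1$, $\gamma=1$, and a small enough $\delta$.

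**Tuning for $A>A_c$.** Put $M=2+K$, $b_0=0.003$, and $b=m^2/(2+2K)$. We fix $m$, independently of $A$, so small that $C_*e^{-1/(10m)}\le bb_0/(32M)$. We take $\xi$ from Lemma 2 and put

$$\bar\chi=\frac{4\alpha_0}{b_0},\qquad\gamma=\frac{b}{12\bar\chi},\qquad\delta=\frac{\bar\chi}{\gamma}.$$

The gain $\Psi$ equals $1$ for $|\alpha|\le\alpha_m/2$, equals $\mu^4$ for $|\alpha|\ge\alpha_m$, and is linear in between. By (7),

$$M\bar\chi\le b\alpha_m/8,\qquad\delta=12\bar\chi^2/b\le Ce^{-\pi/\mu}, \tag{9}$$

where $C$ does not depend on $A$.

In both cases, $\tau$ is chosen last and is small enough. No parameter depends on the particular obstacle.

**Theorem 1 (lower bound).** *Let Assumptions 1 and 2 hold. There is $c>0$ such that for every $A\in(A_c,A_c+1]$, the class $\mathcal D(A)$ contains a rigid, uniformly rotating convex body for which every bypassing motion (1), from any initial state, satisfies*

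$$\limsup_{t\to\infty}|d(t)-d_0|\ge c\,e^{-\pi/\mu}.$$

*If $v(\cdot)$ is Lipschitz with constant $\ell$, the error is at least $c_\ell(A-A_c)^3$, where $c_\ell>0$ does not depend on $A$.*

The last claim covers every law whose speed is a fixed Lipschitz function of the distance, as in [1].

**Theorem 2 (upper bound).** *Let Assumption 1 hold. There are $\mu_0,C>0$, independent of $A$, with the following property. Suppose that either $A<A_c$, or $A>A_c$ and $\mu\le\mu_0$. Let the controller be tuned as above, the obstacle belong to $\mathcal D(A)$, and the start be nominal or remote. Then the robot stays in the zone, and $v\cos\alpha\ge v_c/3$ once (3) is active. Moreover:*

1. *if $A<A_c$, then $d(t)\to d_0$ and $\dot d(t)\to0$;*
2. *if $A>A_c$, then $|d(t)-d_0|\le Ce^{-\pi/\mu}$ from some time on, and at all times for a nominal start.*

Let $E(A)$ be the infimum, over controllers that produce bypassing motions, of the worst error over $\mathcal D(A)$ and nominal starts.

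**Corollary 1.** *Under Assumptions 1 and 2, $E(A)=0$ if and only if $A\le A_c$, and*

$$c\,e^{-\pi/\mu}\le E(A)\le C\,e^{-\pi/\mu}$$

*for all $A>A_c$ close enough to $A_c$. This holds both for controllers that measure only $d,\dot d$ and for controllers that know the robot's state and the entire obstacle motion in advance.*

**Remark 1.** The constants are not optimized, and the two-sided bound is a statement about the asymptotic order. By the last claim of Theorem 1, this order cannot be attained under a fixed bound on $|\dot v|$. We do not determine the threshold outside Assumptions 1 and 2, or whether the infimum $E(A_c)=0$ is attained.

## 6 Proofs of theoretical results

*Proof of Lemma 1.* Differentiating $\|\nabla\phi\|^2=1$ gives $\phi''N=0$ and $\langle\nabla\phi_t;N\rangle=0$. Hence $\phi''=kTT^\top$ and $\nabla\phi_t=\omega T$. This yields the first equation in (5) and $\dot N=-(\omega+kv\cos\alpha)T$, which implies the second one.

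It also follows that the gradient lines of $\phi(\cdot,t)$ are straight and that $T,p$ are constant along them. Differentiating $\|\nabla\phi\|^2=1$ twice, we see that on these lines

$$dk/dy=-k^2,\qquad d\omega/dy=-k\omega,\qquad da/dy=-\omega^2.$$

So $|k|\le2K$ and $|\omega|\le2\Omega$ for $|y|\le1/(2K)$, and the last claim follows. ∎

### 6.1 The lower bound

The next lemma estimates the error caused by a single reversal of the boundary's motion.

**Lemma 3.** *Let $A\in(A_c,A_c+1]$. Suppose that $p=0$ at a time $t_*$, and that for $|t-t_*|\le1$ the motion stays in the zone and satisfies $|\alpha|\le\pi/2$, $|y|\le\varepsilon$ with $\varepsilon\in(0,1]$, and*

$$|a-A|,\ |\omega-\Omega|,\ |k-K|\le\Lambda(|t-t_*|+\varepsilon).$$

*Then $\varepsilon\ge c\,e^{-\pi/\mu}$ with $c=c(K,\Lambda)>0$. If $v$ is Lipschitz with constant $\ell$, then $\varepsilon\ge c'\mu^6$ with $c'=c'(K,\Lambda,\ell)>0$.*

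*Proof.* Let $t_*=0$. Equations (2) and (5) are preserved if time is reversed and the signs of $p$ and $\alpha$ are changed. So we may assume that $\alpha(0)\le0$.

*Step 1: an integral inequality.* For $t\in[0,1]$, put

$$s(t)=\int_0^tv\cos\alpha\,dt',\qquad R(t)=\Lambda(t^2+2\varepsilon t).$$

We have $0\le\dot s\le v\le1$ and so $u\le1-\dot s$. By (5),

$$p\ge At+\Omega s-R,\qquad\alpha\le\bar\alpha:=(1-\Omega)t-(1+K)s+R.$$

Here $|\bar\alpha|\le(2+K+3\Lambda)t$. Hence $|\bar\alpha|\le1$ on an interval $[0,\bar t]$ that depends only on $K,\Lambda$. On this interval $0\le\bar\alpha-\alpha<\pi$, so $\sin(\bar\alpha-\alpha)\ge0$ and

$$v\sin\alpha\le\dot s\tan\bar\alpha\le\dot s\,(\bar\alpha+|\bar\alpha|^3).$$

We insert these bounds into (2) and integrate, using $\int_0^tt'\dot s\,dt'=ts-\int_0^ts\,dt'$:

$$2\varepsilon\ge y(t)-y(0)\ge\frac{At^2}2+\int_0^ts\,dt'-(1-\Omega)ts+\frac{1+K}2s^2-O(\varepsilon+t^3).$$

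Put $Y=(1+K)s-\beta t$ and multiply by $2(1+K)$. Since $(1+K)A=\beta^2+\mu^2$ and $2(1-\Omega)=1+2\beta$, we get

$$\mu^2t^2+2\int_0^tY\,dt'-tY+Y^2\le C_1(\varepsilon+t^3),\qquad0\le t\le\bar t, \tag{10}$$

where $C_1=C_1(K,\Lambda)\ge1$. We decrease $\bar t$ so that $6C_1\bar t\le0.04$.

*Step 2: a differential inequality.* For $t\in(0,\bar t]$, define

$$Z=\mu^2+t^{-2}\Big[2\int_0^tY\,dt'-C_1(\varepsilon+t^3)\Big],\qquad W=Z+6C_1t.$$

For $z\le1/4$, let $F(z)=\frac12-\sqrt{\frac14-z}$ be the smaller root of $F-F^2=z$. Inequality (10) says that $Z\le Y/t-(Y/t)^2$. Therefore $Z\le1/4$ and $Y/t\ge F(Z)=Z+F(Z)^2$. Differentiation gives

$$t\dot W=2\mu^2-2Z+2Y/t+3C_1t\ge2\mu^2+2F(Z)^2+3C_1t. \tag{11}$$

In particular, $W$ increases.

For $z\le0.09$ we have $(F^2)'=F'-1\le1/4$. So if $W\le0.09$, then $2F(W)^2\le2F(Z)^2+3C_1t$. If $W\ge0.09$, then $F(Z)\ge Z\ge W-0.04>0$. Thus (11) implies

$$t\dot W\ge\begin{cases}2\,[\mu^2+F(W)^2],&W\le0.09,\\ 2\,(W-0.04)^2,&W\ge0.09.\end{cases} \tag{12}$$

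*Step 3: the passage time.* If $\sqrt\varepsilon\ge\bar t$, the first claim is evident. Otherwise, we integrate (12) from $\sqrt\varepsilon$ to $\bar t$. Since $Y\ge-t/2$, at $t=\sqrt\varepsilon$ we have

$$F(W)\ge W\ge-\tfrac12-C_1\ge-2C_1.$$

In the first range of (12), we substitute $f=F(W)\le0.1$, so that $dW=(1-2f)\,df$. As a result,

$$\ln\frac{\bar t}{\sqrt\varepsilon}\le\int_{-2C_1}^{0.1}\frac{(\frac12-f)\,df}{f^2+\mu^2}+\int_{0.09}^\infty\frac{dW}{2(W-0.04)^2}\le\frac{\pi}{2\mu}+\ln(20C_1)+10.$$

This proves the first claim.

*Step 4: Lipschitz speed.* If $v$ is Lipschitz, so is $\dot s$, because $\dot\alpha$ is bounded. Then $Y=\dot Y(0)t+O(t^2)$, and hence $2\int_0^tY\,dt'-tY=O(t^3)$. By (10), $\mu^2t^2\le C_2(\varepsilon+t^3)$ with $C_2=C_2(K,\Lambda,\ell)$. Since $\mu^2\le1+K$, we may enlarge $C_2$ so that $t:=\mu^2/(2C_2)\le\bar t$. This value of $t$ gives $\varepsilon\ge\mu^6/(8C_2^3)$. ∎

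*Proof of Theorem 1.* Fix an integer $n\ge\max\{2,\Omega/(Kw)\}$ and put

$$A'=A-\frac{\Omega^2}K,\qquad\nu=\frac{nKA'}{\Omega},\qquad\zeta=\frac{A'}{\nu^2}.$$

By Assumption 2, these numbers stay in a compact subset of $(0,\infty)$ as $A$ ranges over $[A_c,A_c+1]$. Consider

$$h(\psi,t)=K^{-1}-d_0+\zeta(n^2-1)+\zeta\cos\Theta,\qquad\Theta=n\psi+\nu t.$$

Since $h+h_{\psi\psi}\ge K^{-1}-d_0>0$, this is the support function of a smooth strictly convex body $D(t)$. The body is rigid and rotates with the angular velocity $-\nu/n$.

Outside the body, $\phi=\max_\psi[\langle r;(\cos\psi,\sin\psi)\rangle-h]$. At the maximizer, $T=(-\sin\psi,\cos\psi)$ and $\langle r;T\rangle=h_\psi$. Differentiating the last equation gives

$$\varrho\,d\psi=\langle dr;T\rangle-h_{\psi t}\,dt,\qquad\varrho:=\phi+h+h_{\psi\psi}=y+K^{-1}+\zeta(n^2-1)(1-\cos\Theta). \tag{13}$$

Hence $p=-h_t$, $k=1/\varrho$, $\omega=-h_{\psi t}/\varrho$, and $a=-h_{tt}+h_{\psi t}^2/\varrho$. Explicitly,

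$$p=\frac{\Omega}{nK}\sin\Theta,\qquad k=\frac1\varrho,\qquad\omega=\frac{\Omega\cos\Theta}{K\varrho},\qquad a=A'\cos\Theta+\frac{\Omega^2\cos^2\Theta}{K^2\varrho}. \tag{14}$$

For $y=0$ we have $K\varrho\ge1$, so the body belongs to $\mathcal D(A)$. If in addition $\cos\Theta=1$, then $(p,a,\omega,k)=(0,A,\Omega,K)$.

Consider a bypassing motion whose error is less than some $\varepsilon\le\min\{1,d_0/2\}$. For large $t$, we have $|y|\le\varepsilon<1/(2K)$ and $v\cos\alpha\ge0$. By (13),

$$\dot\Theta=\nu+\frac{n(v\cos\alpha+\zeta n\nu\cos\Theta)}{\varrho}\ge\frac\nu\varrho\left[y+K^{-1}+\zeta(n^2-1+\cos\Theta)\right]\ge\frac{\nu}{2K\varrho}.$$

Thus $\dot\Theta$ lies between two positive constants, and $\cos\Theta=1$ at arbitrarily large times $t_*$. The functions (14) are Lipschitz in $(\Theta,y)$ for $|y|\le1/(2K)$. So Lemma 3 applies at such a time, with $\Lambda$ independent of $A$ and $\varepsilon$.

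Letting $\varepsilon$ decrease to the error proves both claims for errors below $\min\{1,d_0/2\}$. Larger errors are covered by decreasing $c$ and $c_\ell$. ∎

### 6.2 The upper bound

*Proof of Lemma 2.* By evenness, it suffices to consider $\alpha\ge0$.

(i) Put $q=1-\cos\alpha=1.8X-1.8X^2+0.6X^3$. Then $\sin\alpha=1.8(1-X)^2X'$ and $\sin^2\alpha=q(2-q)$, whence

$$7.2(1-X)\,Q[x_0]=q\,(0.2+1.8X-q)-1.8X(1-X)\cdot X(1-q).$$

For $X\in[0,1]$, we have $1.8X(1-X)\le q$, $\;1.8X-q\ge1.2X^2$, and $q\ge0.6X$. So the right-hand side is at least $q\,(0.2-X+1.8X^2)\ge0.06\,q$, which proves (i).

(ii) Since $x_0=O(\alpha^2)$ and $x_0'=O(\alpha)$, there is a positive $\xi_0\le\min\{0.001,\beta/10\}$ such that

$$\xi_0\,(x_0'\sin\alpha+2x_0\cos\alpha)\le(1-\cos\alpha)/120\quad\text{on }[0,\alpha_1].$$

Expanding $Q$ and using (i), we get for $|\xi|\le\xi_0$

$$Q[x_0+\xi]\ge\xi'\left(\tfrac12-x_0-\xi\right)\sin\alpha-\xi^2. \tag{15}$$

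Here $\frac12-x_0-\xi\ge0.004$. The ratio in the next formula is therefore smooth in $(\alpha,\xi)$, and it equals 1 at $\alpha=0$. Hence there is $C_3>0$ such that

$$\frac{(\frac12-\xi)\,\alpha}{(\frac12-x_0-\xi)\sin\alpha}\le1+C_3\alpha\qquad\text{for }0<\alpha\le\alpha_1,\ |\xi|\le\xi_0. \tag{16}$$

Let $m\le\xi_0/2$. Put $\rho(z)=m^2$ for $z<-m$, and $\rho(z)=\tilde\mu^2:=\mu^2+\mu^3$ for $z\ge-m$. We define $\xi(\alpha)$ by

$$\int_{\xi(\alpha)}^{\xi_0}\frac{(\frac12-z)\,dz}{z^2+\rho(z)}=\ln\frac{\alpha_1}\alpha+C_3(\alpha_1-\alpha).$$

As $\alpha$ decreases from $\alpha_1$, this function decreases from $\xi_0$. Let it reach $-m$ at $\alpha_m$ and $-\xi_0$ at $\alpha_0$. On $[0,\alpha_0]$ we put $\xi\equiv-\xi_0$.

For $\alpha>\alpha_0$,

$$\xi'=\frac{(1+C_3\alpha)\,[\xi^2+\rho(\xi)]}{(\frac12-\xi)\,\alpha}.$$

So $\xi'\sin\alpha$ is nonnegative and uniformly bounded, and $Q\ge\rho(\xi)$ by (15) and (16). For $\alpha<\alpha_0$, we have $Q\ge-\xi_0^2$. This proves (8).

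Finally,

$$\ln\frac{\alpha_m}{\alpha_0}+C_3\alpha_1\ge\int_{-2m}^{-m}\frac{dz}{2(z^2+m^2)}\ge\frac1{10m},$$

$$\ln\frac{\alpha_1}{\alpha_m}+C_3\alpha_1\ge\int_{-m}^m\frac{(\frac12-z)\,dz}{z^2+\tilde\mu^2}=\frac1{\tilde\mu}\arctan\frac m{\tilde\mu}\ge\frac\pi{2\tilde\mu}-\frac1m.$$

Since $1/\tilde\mu\ge1/\mu-1/2$, these inequalities give (7). ∎

*Proof of Theorem 2.* We take $\delta$ (if $A<A_c$) or $\mu_0$ (if $A>A_c$) so small that

$$\bar\chi\le w/200,\qquad2\delta<\min\{\Delta,1/(2K)\}.$$

They will be decreased finitely many times below. We follow the solution while $|y|<2\delta$ for a nominal start, and while $|y|<\Delta$ for a remote start. Steps 3–5 show that these inequalities never fail.

*Step 1: properties of the schedule.* Put $H=G\sin\alpha$. Since $\cos\alpha_1>0.4$ and $\sin\alpha_1>0.916$, Lemma 2 and Assumption 1 give

$$G\cos\alpha\ge0.36\,v_c,\qquad\tfrac12-x\ge0.4(1-X)\ge0.004,\qquad H(\alpha_1)\ge0.916\,\frac{1-\Omega-0.005}{1+K}\ge1.007w. \tag{17}$$

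In particular, $0<G<1$. The function $(1+K)H'=x'\sin\alpha+(\beta+x)\cos\alpha$ is positive and bounded uniformly in $\mu$. Since $\beta\le1/2$,

$$(1+K)\left[H'\left(\tfrac12-x\right)-\Omega G\cos\alpha\right]=x'\left(\tfrac12-x\right)\sin\alpha+(\beta^2-x^2)\cos\alpha\ge\beta^2+Q[x]. \tag{18}$$

*Step 2: the closed loop.* Suppose that (3) is active and that $|\alpha|\le\alpha_1$ has held since its activation. We introduce

$$S=p-H(\alpha)+\Psi(\alpha)\chi(y).$$

By Lemma 1, $|\dot\alpha|\le M=2+K$. The estimate $\hat\alpha_j$ is a value of $\alpha$ that is at most two sampling intervals old, so $|\hat\alpha_j-\alpha(t)|\le4M\tau e^{-t}$ for small $\tau$. Hence there is $C_0$, independent of $\tau$, such that

$$\eta(t):=C_0\tau e^{-t}$$

bounds both $|v-G(\alpha)|$ and the discrepancy between $S$ and the argument of sgn in (3). By (2),

$$|\dot y-S+\Psi\chi(y)|\le\eta. \tag{19}$$

Put $\lambda=\eta+2\delta$ for a nominal start and $\lambda=\eta$ for a remote start. The constants in $O(\lambda)$ below depend only on $\Omega,K$.

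If $S>\eta$, then $u=1-v$. By Lemma 1 and (17),

$$\dot\alpha\ge\tfrac12-x-O(\lambda)\ge b_0=0.003,\qquad\dot p\le A+\Omega G\cos\alpha+O(\lambda). \tag{20}$$

If in addition $S<\bar\chi$, then $|\dot y|\le3\bar\chi$ by (19). Combining this with (18) and (20), we obtain for almost all $t$ with $\eta<S<\bar\chi$

$$\frac d{dt}(S-\eta)\le A-A_c-\frac{Q[x]}{1+K}+3\gamma\bar\chi\Psi+M\bar\chi|\Psi'|+O(\lambda). \tag{21}$$

The case $S<-\eta$ is symmetric, since (2), (4), and (5) are preserved when $y,p,\alpha,u,a,\omega,k$ all change sign. We treat only positive $S$ below.

Near $\alpha=\alpha_1$, (17) and $\bar\chi\le w/200$ give $S<-\eta$, and so $\dot\alpha<0$. The symmetric statement holds near $-\alpha_1$. Therefore $|\alpha|<\alpha_1$ is maintained, and $v\cos\alpha\ge0.36v_c-\eta\ge v_c/3$.

*Step 3: the transient.* We show that $|S|\le\eta$ at some time $t^*$. For a nominal start, $t^*=0$.

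For a remote start, during the launching turn

$$\dot\alpha\ge1-\Omega-(1+K)\tau\ge1/2,\qquad|\dot y|\le w+\tau.$$

So the turn ends within $4\pi+O(\tau)$ time units, with $\alpha=O(\tau)$ modulo $2\pi$.

Suppose that $S>\eta$ at that moment. While this inequality holds, $\alpha$ increases according to (20) but cannot reach $\alpha_1$. Also $-\bar\chi\le\dot y\le w+O(\tau)$ by (19) and (2). By concavity of the cosine, $(1-X)^3\ge1-\alpha/\arccos0.4$ on $[0,\alpha_1]$. So this phase lasts at most

$$\int_0^{\alpha_1}\frac{d\alpha}{0.4(1-X)}+O(\tau)\le3.75\arccos0.4+O(\tau)<4.4.$$

Since $4\pi+4.4<17$, we have $|y|\le\Delta-w$ on $[0,t^*]$ for small $\tau$.

Call a maximal interval after $t^*$ on which $S>\eta$ an *excursion*. At its left end, $S=\eta$. We take $\tau$ so small that $\eta\le\bar\chi/4$.

*Step 4: the case $A<A_c$.* Here $Q[x]\ge0$, $\Psi\equiv1$, and $\gamma\bar\chi=\delta$. For small $\delta$ and $\tau$, the right-hand side of (21) is negative, so no excursion can begin. Hence $|S|\le\eta$ for $t\ge t^*$, and (19) gives

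$$|\dot y+\chi(y)|\le2\eta,\qquad\frac d{dt}|y|\le-\chi(|y|)+2\eta.$$

It follows that $|y(t)|\le|y(t^*)|+2C_0\tau$, which preserves the standing bound on $|y|$ for small $\tau$. Since $\eta\to0$, it also follows that $y\to0$ and $\dot y\to0$.

*Step 5: the case $A>A_c$.* We have $3\gamma\bar\chi=b/4$. By (9), $M\bar\chi|\Psi'|\le b/4$ and $\delta=o(\mu^3)$. For small $\mu$ and $\tau$, (8) and (21) show that whenever $\eta<S<\bar\chi$,

$$\frac d{dt}(S-\eta)\le\begin{cases}1/2,&|\alpha|<\alpha_0,\\ -b/4,&\alpha_0<|\alpha|<\alpha_m,\\ -\mu^3/(2+2K),&|\alpha|>\alpha_m.\end{cases} \tag{22}$$

So an excursion can begin only with $|\alpha|\le\alpha_0$.

During an excursion $\dot\alpha\ge b_0$, so $\alpha$ spends at most $2\alpha_0/b_0=\bar\chi/2$ time units in $[-\alpha_0,\alpha_0]$. Therefore $S-\eta\le\bar\chi/4$. Thus $S\le\bar\chi/2$, and (22) remains applicable throughout the excursion.

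During the $\bar\chi/b$ time units after $\alpha$ passes $\alpha_0$, we have

$$\alpha\le\alpha_0+M\bar\chi/b\le\alpha_0+\alpha_m/8<\alpha_m/2.$$

By the second line of (22), the excursion ends within this time. Hence $\Psi=1$ on every excursion.

Thus at any time $t\ge t^*$, either $|S|\le\eta$, or $|S|\le\bar\chi/2$ and $\Psi=1$. If $|y|\ge\delta$, then $|\chi(y)|=\bar\chi$. In both cases, (19) then gives

$$\frac d{dt}|y|\le|S|-\Psi\bar\chi+\eta\le-\mu^4\bar\chi+2\eta\le-\mu^4\bar\chi/2$$

for small $\tau$. Therefore $|y(t)|\le\max\{\delta,|y(t^*)|\}$, which preserves the standing bound on $|y|$. Moreover, $|y|\le\delta$ from some time on, and at all times for a nominal start. The second inequality in (9) completes the proof. ∎

*Proof of Corollary 1.* The body from Theorem 1 admits a nominal start, at the point with $y=0$ and $\psi=0$. So Theorems 1 and 2 give the two-sided estimate for both kinds of controllers. The classes $\mathcal D(A)$ grow with $A$, so $E$ is nondecreasing. Theorem 1 then gives $E(A)>0$ for all $A>A_c$. Letting $A\downarrow A_c$ in the upper estimate gives $E(A)=0$ for $A\le A_c$. ∎
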